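# THE NUMBER OF VARIABLES NEEDED FOR ESTABLISHING ARROWS AND CAUSES IN RECOVERING CAUSAL STRUCTURE

Claude

*Autonomous unpublished manuscript*

This paper asks how many variables of a causal diagram are needed to support a single conclusion about it. We consider a faithful directed acyclic graph with $n$ variables and at most $k$ parents per variable. Some parent sets may be known in advance, for example those of the exogenous variables. The direction of every identifiable arrow follows from this knowledge and the conditional independencies among at most $2k+3$ variables, even when hidden variables are admitted. For $k\ge2$ this number cannot be lowered in general. Assertions of causation behave differently. Suppose that the prior knowledge determines the diagram, and that the independencies among all variables prove, with hidden variables admitted, that $X$ is a cause of $Y$. Then, for fixed $k$, the same can be proved from $O(\log n/\log\log n)$ variables. This order is necessary already for $k=2$, in diagrams which satisfy the forest condition of Kuroki, Kikuchi and Miyakawa.

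*Key words and phrases:* ancestral relation, exogenous variable, hidden variable, lower bound, marginal independence model, maximally oriented pattern.

## 1. Introduction

The recovery of a causal diagram from conditional independencies rests on the orientation rules of Verma and Pearl (1992), whose completeness was proved by Meek (1995). Kuroki, Kikuchi and Miyakawa (2001) added prior knowledge of all arrows at some vertices. They showed that an arrow remains unidentified exactly when its two ends have the same parents in the recovered graph. They also showed that knowledge of the exogenous variables determines the whole diagram when the unidentified arrows form a forest on the vertices without identified parents. Hauser and Bühlmann (2012) later characterized the recovered graphs completely, in the language of interventions.

These conditions refer to a graph recovered from all variables, and one orientation may depend on a chain of rules running through the whole of it. Some conclusions need much less. Cooper (1997) inferred a cause from three variables, one of them exogenous, and Mani *et al.* (2006) studied the Y structure on four variables. Such configurations are only sufficient conditions.

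The closest general result is Lemma 7 of Claassen and Heskes (2011). It derives every identifiable arrowhead from minimal dependencies and independencies, by a recursion whose depth is not bounded there. Schubert *et al.* (2025) showed that it is enough to keep the possible ancestors of the variables of interest, but these may be all of the variables. Roumpelaki *et al.* (2016) compared conclusions drawn from different marginals, and Franquesa Monés *et al.* (2026) bounded the number of tests needed for the whole graph. To our knowledge, the number of variables needed for one conclusion has not been determined.

We determine this number for diagrams with at most $k$ parents per variable. Section 2 contains the definitions, and section 3 collects the known results which we use. In section 4.1, we show that the worst case for the direction of an arrow is exactly $2k+3$ when $k\ge2$. In section 4.2, we turn to the assertion that one variable causes another, in diagrams determined by the prior knowledge. For fixed $k\ge2$, among the assertions which can be established at all when hidden variables are admitted, the worst case is of order $\log n/\log\log n$. In particular, under the forest condition, a bounded number of variables suffices for each direction but not for each cause.

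## 2. Preliminaries

### 2.1. Graph terminology

For a directed acyclic graph (DAG) $H$, we write $pa_H(v)$, $An_H(v)$ and $De_H(v)$ for the parents, ancestors and descendants of $v$. The last two sets include $v$, and the notation extends to sets by taking unions. We call $u$ a *cause* of $v$ if $u\ne v$ and $u\in An_H(v)$. A *v-structure* is a pair of arrows $u\to v\leftarrow w$ with $u,w$ nonadjacent.

The *moral graph* of a DAG is obtained by joining vertices which have a common child and dropping all directions. A set $S$ *separates* $u,w\notin S$ in $H$ if it meets every path between them in the moral graph of the subgraph on $An_H(\{u,w\}\cup S)$. This is d-separation (Lauritzen *et al.* (1990)). We use three standard facts.

* A separating set meets every directed path between $u$ and $w$.
* The set $pa_H(v)$ separates $v$ from every vertex outside $De_H(v)\cup pa_H(v)$. This is the *local Markov property*.
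* In a DAG without v-structures, separation is ordinary separation in the underlying undirected graph.

### 2.2. Causal diagram and prior knowledge

Throughout, $G$ is a DAG on a set $V$ of $n$ variables, each with at most $k$ parents, where $k\ge1$. The distribution is faithful, so its conditional independencies are exactly the separations of $G$. We omit the subscript $G$, and fix an order $<$ on $V$ in which parents precede their children.

The prior knowledge consists of the sets $pa(v)$ for $v$ in a set $K\subseteq V$, which may be empty. Once adjacencies are known, this is the same as knowing all arrows emerging from these vertices. Recognizing the exogenous variables is the case in which $K$ is the set of vertices without parents.

Let $[G]$ be the class of DAGs on $V$ with the same separations as $G$ and the same parent sets on $K$. The graph $Result(G)$ contains the arrows common to all members of $[G]$, and has a line for every other adjacency. For $K=\emptyset$ it is denoted by $Max(G)$. We write $P(v)$ for the set of parents of $v$ in $Result(G)$. The prior knowledge *determines* $G$ if $Result(G)=G$.

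**DEFINITION 1.** Let $W\subseteq V$. A DAG $H$ whose vertex set contains $V$ is a *rival for $W$* if

(i) $pa_H(v)=pa(v)$ for all $v\in K$, and

(ii) for distinct $u,w\in W$, the same subsets of $W\setminus\{u,w\}$ separate $u$ and $w$ in $H$ and in $G$.

The set $W$ *establishes* a statement if the statement is true in every rival for $W$. $\square$

Thus a rival is a diagram, possibly with hidden variables, which cannot be rejected by the prior knowledge and the independencies among $W$. The diagram $G$ is always a rival. A rival for $W$ is also a rival for every subset of $W$.

## 3. Basic theories for identifying ancestral relations

The graph $Result(G)$ is the interventional essential graph of $G$ for the targets $\emptyset$ and $\{v\}$, $v\in K$ (Hauser and Bühlmann (2012), Theorem 10). Part (1) below is Theorem 1 of Kuroki *et al.* (2001). All four parts follow from Theorem 18 and Proposition 16 of Hauser and Bühlmann (2012).

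**PROPOSITION 1.** *(1) If $u-v$ is a line of $Result(G)$, then $P(u)=P(v)$.*

*(2) No line has an end in $K$.*

*(3) For every arrow $u\to v$ of $Result(G)$ with $u,v\notin K$, one of the following occurs in $Result(G)$:*

* *(a) $w\to u$, with $w,v$ nonadjacent;*
* *(b) $w\to v$, with $w,u$ distinct and nonadjacent;*
* *(c) $u\to w\to v$;*
* *(d) $u-w\to v$ and $u-w'\to v$, with $w,w'$ distinct and nonadjacent.*

*(4) For each $v$, some $G'\in[G]$ has $pa_{G'}(v)=P(v)$.* $\square$

The next proposition is immediate from the definition of separation. It underlies the method of Claassen and Heskes (2011).

**PROPOSITION 2.** *Let $S$ separate $u$ and $w$ in a DAG $H$.*

*(1) The set $S\cap An_H(\{u,w\})$ also separates them.*

*(2) If $v\ne u,w$ and $S\cup\{v\}$ does not separate them, then $v\notin An_H(\{u,w\}\cup S)$.* $\square$

**PROPOSITION 3.** *(Richardson and Spirtes (2002)) Let $W$ be a set of vertices of a DAG $H$, and let $u_0,\dots,u_r\in W$ be distinct. Suppose that no subset of $W$ separates two consecutive terms, and that $u_i\notin An_H(\{u_{i-1},u_{i+1}\})$ for $0<i<r$. Then no subset of $W$ containing $u_1,\dots,u_{r-1}$ separates $u_0$ and $u_r$.* $\square$

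Indeed, the sequence is a path in the marginal ancestral graph of $H$ on $W$, and all its inner vertices are colliders. By their Theorem 4.18, that graph represents the separations of $H$ within $W$. When $H$ is a rival for $W$, the hypothesis on consecutive terms holds for every path of $G$ lying in $W$.

## 4. Identification of causal structure from few variables

### 4.1. The direction of an arrow

**THEOREM 1.** *If $X\to Y$ is an arrow of $Result(G)$, then some set of at most $2k+3$ variables establishes that $Y$ is not a cause of $X$.* $\square$

For the proof, we trace the orientation back to its origin. The device of passing to the last parent is taken from Chickering (1995).

Put $Y_0=Y$. Given $Y_i$ with $P_i=P(Y_i)\ne\emptyset$, let $Y_{i+1}$ be the last vertex of $P_i$. Let $\tau_i$ consist of $Y_i$ and the vertices joined to it by paths of lines. By Proposition 1(1), $P(v)=P_i$ for all $v\in\tau_i$. Stop at the first index $m$ such that

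$$P_m\not\subseteq pa(Y_{m+1})\cup\{Y_{m+1}\},\quad\text{or}\quad Y_{m+1}\in K,\quad\text{or}\quad Y_m\in K. \tag{4.1}$$

Suppose that we do not stop at $i$, and apply Proposition 1(3) to $Y_{i+1}\to Y_i$. Every other vertex of $P_i$ is a parent of $Y_{i+1}$ in $G$. This excludes (b) and (c). It also excludes (d), whose two lines would form a v-structure of $G$. Hence (a) occurs, and there is a vertex

$$U_i\in P_{i+1}\setminus P_i .$$

So the construction can continue. It stops eventually, because $Y_{i+1}<Y_i$.

For $i<m$ we have $P_i\subseteq P_{i+1}\cup\tau_{i+1}$, and also $pa(Y)\subseteq P_0\cup\tau_0$. Therefore, for $0\le i\le m$,

$$P_i\subseteq P_m\cup\tau_{i+1}\cup\dots\cup\tau_m,\qquad pa(Y)\subseteq P_i\cup\tau_0\cup\dots\cup\tau_i. \tag{4.2}$$

Every vertex of $\tau_i$ is a child of $Y_{i+1}$. It follows that $\tau_0,\dots,\tau_m$ all lie in $De(\tau_m)$.

**LEMMA 1.** *For each $Z\in P_m$ there is a set $T_Z\ni Z$ of at most $k+2$ variables such that, for every $v\in De(\tau_m)$, the set $T_Z\cup\{v\}$ establishes that $v$ is not a cause of $Z$. The union of the sets $T_Z$ has at most $2k$ elements.* $\square$

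**PROOF OF LEMMA 1.** Put $B=Y_{m+1}$.

*Case 1: the first condition of (4.1) holds.* Choose $A\in P_m\setminus(pa(B)\cup\{B\})$, taking $A=Z$ if $Z$ belongs to this set. Then $T_Z=pa(B)\cup\{A,B\}$ contains $Z$. Since $A<B$, the set $pa(B)$ separates $A$ and $B$. The set $pa(B)\cup\{v\}$ does not, because $v$ descends from a common child of $A$ and $B$. Both statements hold in every rival for $T_Z\cup\{v\}$, and Proposition 2(2) gives the assertion. All the sets $T_Z$ lie in $pa(B)\cup P_m$, which has at most $2k$ elements.

*Case 2: the first condition fails.* If $B\in K$, put $R=B$. Otherwise put $R=Y_m$, in which case $\tau_m=\{R\}$ and $P_m=pa(R)$ by Proposition 1(2). Either way, $R\in K$ and $v\in De(R)$. The set $T_Z=pa(R)\cup\{R\}$ contains $P_m$, does not depend on $Z$, and has at most $k+1\le2k$ elements.

Let $H$ be a rival for $T_Z\cup\{v\}$. If $v\ne R$, then $pa_H(R)=pa(R)$ neither contains $v$ nor separates it from $R$. By the local Markov property, $v\in De_H(R)$. Since $R\in De_H(Z)$ and $v\ne Z$, acyclicity gives $v\notin An_H(Z)$. *Q.E.D.*

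**LEMMA 2.** *Let $v\in\tau_j$ with $1\le j\le m$. Then $G$ has a directed path from a vertex of $P_m$ to $v$ on which no vertex other than $v$ belongs to $pa(Y)$.* $\square$

**PROOF OF LEMMA 2.** For $l\le i<m$ we have $U_i<Y_{i+1}\le Y_{l+1}$, whereas all vertices of $\tau_l$ come after $Y_{l+1}$. Hence $U_i\notin\tau_l$. Also $U_i\notin P_i$, so (4.2) gives $U_i\notin pa(Y)$.

Now $U_{j-1}\in P_j$ is a parent of $v$ outside $pa(Y)$. By (4.2), it lies in $P_m$ or in some $\tau_l$ with $l>j$. The lemma follows by downward induction on $j$. *Q.E.D.*

**PROOF OF THEOREM 1.** If $X\in P_m$, apply Lemma 1 with $Z=X$ and $v=Y$.

Otherwise, by (4.2), $X\in\tau_j$ for some $j\ge1$. Let $Z\in P_m$ be the first vertex of the path to $X$ given by Lemma 2. Put

$$W=T_Z\cup pa(Y)\cup\{Y\},$$

so that $|W|\le2k+3$. The set $pa(Y)$ separates $Z$ and $Y$. No subset of $pa(Y)\setminus\{X\}$ does, since it misses the directed path from $Z$ through $X$ to $Y$. By Proposition 2(1), every rival $H$ for $W$ has $X\in An_H(\{Z,Y\})$. Lemma 1 excludes $X\in An_H(Z)$. Hence $X\in An_H(Y)$, and so $Y\notin An_H(X)$. *Q.E.D.*

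The same argument covers all arrows into a vertex at once, and also nonadjacent pairs.

**COROLLARY 1.** *For each $v\in V$ there is a set $W_v\supseteq pa(v)\cup\{v\}$ of at most $3k+1$ variables with the following property. If $u\in P(v)$, or if $P(v)$ separates $u$ and $v$, then $W_v\cup\{u\}$ establishes that $v$ is not a cause of $u$.*

*In particular, if $u\neq v$ and $v$ is a cause of $u$ in no member of $[G]$, then at most $3k+2$ variables establish that $v$ is not a cause of $u$.* $\square$

**PROOF OF COROLLARY 1.** Take $Y=v$ above, and let $W_v$ be the union of $pa(v)\cup\{v\}$ and all the sets $T_Z$. If $P(v)=\emptyset$, take only $pa(v)\cup\{v\}$. In a rival for $W_v$, the vertex $v$ is a cause of no member of $P(v)$. If $P(v)$ separates $u$ and $v$, then a directed path from $v$ to $u$ in a rival for $W_v\cup\{u\}$ would meet $P(v)$, which is impossible. The last assertion follows from the local Markov property of the DAG in Proposition 1(4). *Q.E.D.*

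The bound of Theorem 1 cannot be improved.

**THEOREM 2.** *For every $k\ge2$ there are a diagram $G$ on $2k+3$ variables, with at most $k$ parents per variable and $K=\emptyset$, and an arrow $X\to Y$ of $Max(G)$, such that no proper subset of $V$ establishes that $Y$ is not a cause of $X$.* $\square$

**PROOF OF THEOREM 2.** Take vertices $s_1,\dots,s_k,A,B,c_1,\dots,c_k,Y$ with

$$
\begin{aligned}
&pa(s_i)=\{s_1,\dots,s_{i-1}\},\qquad pa(A)=pa(B)=\{s_1,\dots,s_k\},\\
&pa(c_i)=\{A,B,c_1,\dots,c_{i-1}\}\quad(i<k),\\
&pa(c_k)=\{B,c_1,\dots,c_{k-1}\},\qquad pa(Y)=\{c_1,\dots,c_k\},
\end{aligned}
$$

and put $X=c_k$. The v-structure $A\to c_1\leftarrow B$ forces $c_1\to X$, since $A$ and $X$ are nonadjacent. Acyclicity then forces $B\to X$. This forces $X\to Y$, since $B$ and $Y$ are nonadjacent.

Let $M$ be the underlying undirected graph of $G$ with the line $A-B$ added. We claim that the separations of $G$ are those of $M$, together with the single statement

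$$\{s_1,\dots,s_k\}\ \text{separates $A$ and $B$}. \tag{4.3}$$

Adding $A\to B$ to $G$ gives a DAG without v-structures, whose separations are those of $M$. If a statement involves $Y$ or some $c_i$, its ancestral set contains $c_1$, and the added arrow does not change the relevant moral graph. Among the remaining vertices, the only nonadjacent pair is $A,B$, and the only separation is (4.3). This proves the claim.

Let $W\ne V$. In each of the following cases we give a rival for $W$ containing $Y\to X$.

*Case 1: $W$ omits $X$ or $Y$.* Rename the omitted vertex as a new hidden vertex. Then restore the omitted variable with $Y\to X$ as its only arrow. No separation within $W$ changes.

*Case 2: $W$ omits $A$, $B$ or some $s_i$.* Statement (4.3) is then not a statement within $W$. Orient $M$ along the order $Y,c_k,\dots,c_1,B,A,s_1,\dots,s_k$. Every parent set is complete, so this DAG has exactly the separations of $M$.

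*Case 3: $W$ contains $X$ and $Y$ but omits some $c_i$.* In $M$, the vertex $c_i$ is adjacent to all other vertices of $N=\{A,B,c_1,\dots,c_k,Y\}$. Making $N$ complete therefore changes no separation within $W$. In the resulting graph, the exchange of $X$ and $Y$ is an automorphism. This exchange also preserves (4.3). Hence $G$ with the labels $X$ and $Y$ exchanged is a rival for $W$. *Q.E.D.*

### 4.2. The presence of a causal relation

We now ask for variables which establish that $X$ *is* a cause of $Y$. There may be no such set. For instance, if $G$ is a single v-structure and $K=\emptyset$, either arrow can be replaced by a hidden common cause. We therefore consider the relations which $V$ itself establishes.

**THEOREM 3.** *For each $k$ there is a constant $C_k$ with the following property. Let $n\ge3$, and suppose that*

*(i) $P(v)=pa(v)$ for every $v\in De(X)\cap An(Y)$, as is the case when the prior knowledge determines $G$;*

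*(ii) $V$ establishes that $X$ is a cause of $Y$.*

*Then some set of at most $C_k\log n/\log\log n$ variables establishes that $X$ is a cause of $Y$.* $\square$

**THEOREM 4.** *Let $t\ge4$ be an integer and $n\ge t^{t+1}$. There are a diagram $G$ on $n$ variables, with at most two parents per variable, and vertices $X,Y$ with the following properties, where $K$ is the set of exogenous variables.*

*(i) The lines of $Max(G)$ form a path on the vertices without parents in $Max(G)$, and the prior knowledge determines $G$.*

*(ii) $V$ establishes that $X$ is a cause of $Y$.*

*(iii) Every $W$ with $|W|<t$ has a rival, with vertex set exactly $V$, in which $X$ is not a cause of $Y$.* $\square$

The largest admissible $t$ is $(1+o(1))\log n/\log\log n$. Thus the order in Theorem 3 is exact for every $k\ge2$, even under the conditions of Theorem 2 of Kuroki *et al.* (2001).

Two lemmas are needed for Theorem 3. In both we assume its condition (i) and put $D=De(X)\cap An(Y)$. The first contains forms of the unshielded triple and discriminating path rules (see Zhang (2008)).

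**LEMMA 3.** *Let $a,b,b'\in D$.*

*(1) If $a\to b$ and $pa(a)\not\subseteq pa(b)$, then $a\in An_H(b)$ in every rival $H$ for $W_a\cup W_b$.*

*(2) If $a\to b$, $a\to b'$, $b<b'$ and $pa(b)\cup\{b\}\not\subseteq pa(b')$, then $a\in An_H(\{b,b'\})$ in every rival $H$ for $W_b\cup W_{b'}$.* $\square$

**PROOF OF LEMMA 3.** (1) Take $z\in pa(a)\setminus pa(b)$. Corollary 1 gives $a\notin An_H(z)$. If also $a\notin An_H(b)$, then Proposition 3 applies to the path $z,a,b$. But $pa(b)$ contains $a$ and separates $z$ from $b$.

(2) Suppose that $a\notin An_H(\{b,b'\})$. If $b\notin pa(b')$, consider the path $b,a,b'$. Otherwise take $w\in pa(b)\setminus pa(b')$ and consider the path $w,b,a,b'$. Here Corollary 1 gives $b\notin An_H(\{w,a\})$. In either case $pa(b')$ contains the inner vertices of the path and separates its ends, contrary to Proposition 3. *Q.E.D.*

**LEMMA 4.** *For every directed path $\pi:v_0\to\dots\to v_k$ in $D$, there is a set $W_\pi$ of $O_k(\log n/\log\log n)$ variables such that $Y\in De_H(\{v_0,\dots,v_k\})$ in every rival $H$ for $W_\pi$.* $\square$

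**PROOF OF LEMMA 4.** We first walk to a vertex with few children. Put $s=\lceil\sqrt{\log n}\,\rceil\ge2$, and call a vertex *thin* if it has at most $ks$ children in $D$. Let $N_i$ be the set of ends of the directed paths in $D$ which start at $v_k$ and have $i$ arrows. If $N_i$ contains no thin vertex, then $|N_{i+1}|\ge s|N_i|$, because every vertex has at most $k$ parents. Hence some $N_r$ with $s^r\le n$ contains a thin vertex $u$. Extend $\pi$ by $r$ arrows to a path $\pi'$ in $D$ ending at $u$. Note that $r\le2\log n/\log\log n$.

Let $F$ consist of the parents of $u$, its children in $D$, and their parents. Let $W_\pi$ be the union of the sets $W_v$ over all $v$ on $\pi'$ or in $F\cup\{Y\}$. Then

$$|W_\pi|\le(3k+1)\{r+2k+2+k(k+1)s\},$$

which is of the required order. Let $H$ be a rival for $W_\pi$, and put $\Delta=De_H(\{v_0,\dots,v_k\})$.

*Step 1: the vertices of $\pi'$ and the children of $u$ in $D$ belong to $\Delta$.* Let $v_0\to\dots\to v_l$ be $\pi'$, or $\pi'$ followed by such a child. Let $k<j\le l$. The vertex $v_{j-1}$ is a parent of $v_j$, but not all of $v_0,\dots,v_{j-1}$ are, since there are more than $k$ of them. So some $i$ with $1\le i<j$ has $v_i\in pa(v_j)$ and $v_{i-1}\notin pa(v_j)$. Lemma 3(1) gives $v_i\in An_H(v_j)$. Induction on $j$ completes the step.

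*Step 2: every $y\in(F\cup\{Y\})\cap De(u)$ belongs to $\Delta$.* We use induction along $<$. All such vertices lie in $D$, so by Step 1 we may assume that $y$ is neither $u$ nor a child of $u$. Let $S$ be the set of neighbors of $u$ in the moral graph of the subgraph of $G$ on $An(y)$. Then $S\subseteq F$. Moreover $y\notin S$, since $y$ is not adjacent to $u$ and has no child in $An(y)$. Thus $S$ separates $u$ and $y$ in $G$.

Take a directed path from $u$ to $y$, and let $v$ be its last vertex in $S$. The moral edge $u-v$, followed by the rest of this path, shows that no subset of $S\setminus\{v\}$ separates $u$ and $y$. By Proposition 2(1), $v\in An_H(\{u,y\})$.

Now $v\in D$ and $u\notin De(v)$, so $P(v)=pa(v)$ either contains $u$ or separates it from $v$. Corollary 1 gives $v\notin An_H(u)$, and hence $v\in An_H(y)$. By induction $v\in\Delta$, so $y\in\Delta$.

Taking $y=Y$ proves the lemma. *Q.E.D.*

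**PROOF OF THEOREM 3.** Since $G$ is a rival, condition (ii) gives $X,Y\in D$. For $v\in D$, let $C(v)$ be the set of its children in $D$ if there are at most $k+1$ of them, and a set of $k+1$ of them otherwise. Call a directed path *short* if it starts at $X$, has at most $k$ arrows, and always steps from a vertex $v$ into $C(v)$. There are at most $(k+1)^{k+1}$ short paths.

Let $W$ be the union of $\{Y\}$, the sets $W_v$ for all $v$ on short paths, and the sets $W_\pi$ for all short paths $\pi$ with exactly $k$ arrows. This set has the required size. Suppose that a rival $H$ for $W$ has $Y\notin De_H(X)$. We shall construct a rival for $V$ with the same property, contradicting (ii).

*Step 1: the structure of $G$ near $X$.* Let $\Lambda$ be the set of vertices on those short paths which lie entirely in $De_H(X)$. Then $X\in\Lambda$ and $Y\notin\Lambda$. Put

$$\Gamma=\Big(\bigcup_{a\in\Lambda}C(a)\Big)\setminus\Lambda .$$

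By Lemma 4, every short path in $De_H(X)$ has fewer than $k$ arrows. Hence each vertex of $\Gamma$ lies on a short path and is outside $De_H(X)$. In particular, no vertex of $\Lambda$ is an ancestor in $H$ of a vertex of $\Gamma$. Lemma 3(1) gives

$$pa(a)\subseteq pa(b)\qquad\text{whenever } a\in\Lambda,\ b\in\Gamma,\ a\to b. \tag{4.4}$$

Applying (4.4) backwards along a short path shows that $X$ is a parent of every vertex of $\Gamma$. Lemma 3(2), with $a=X$, now gives

$$pa(b)\cup\{b\}\subseteq pa(b')\qquad\text{whenever } b,b'\in\Gamma,\ b<b'. \tag{4.5}$$

Every $a\in\Lambda$ has $C(a)\ne\emptyset$, since $a\ne Y$. So some directed path from $a$ stays in $\Lambda$ until it reaches a vertex $b\in\Gamma$, and (4.4) shows that $a\in pa(b)$. Let $b^*$ be the last vertex of $\Gamma$. By (4.5), $\Lambda\cup\Gamma\subseteq pa(b^*)\cup\{b^*\}$. Hence $|C(a)|\le k$ for all $a\in\Lambda$, which means that $C(a)$ contains all children of $a$ in $D$. Therefore

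$$\text{every directed path from $X$ to $Y$ in $G$ has an arrow from $\Lambda$ to $\Gamma$.} \tag{4.6}$$

Furthermore, $K$ is disjoint from $\Lambda\cup\Gamma$. A vertex of $K\cap\Gamma$ would be a child of $X$ in $H$. For $a\in K\cap\Lambda$, the set $pa_H(a)=pa(a)\subseteq W$ would neither contain $Y$ nor separate it from $a$. The local Markov property would then give $Y\in De_H(a)\subseteq De_H(X)$.

*Step 2: a rival for $V$.* The following construction is a version, for a set of arrows, of the change of one arrow into a bidirected edge in Zhang and Spirtes (2005). For each $a\in\Lambda$, add to $G$ a hidden vertex $L_a$ and the arrow $L_a\to a$. Replace every arrow $a\to b$ with $a\in\Lambda$ and $b\in\Gamma$ by $L_a\to b$. Call the resulting DAG $H^*$. The parent sets on $K$ are unchanged, and $X$ is not a cause of $Y$ in $H^*$ by (4.6). It remains to compare the separations within $V$.

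Fix $v\in V$. Consider the moral graph of the subgraph of $H^*$ on the ancestral set

$$\{u\in V:u\le v\}\cup\{L_a:a\in\Lambda,\ a\le v\}.$$

Let $Q$ consist of $v$ and its hidden parents. We claim that all neighbors of vertices of $Q$ lie in $Q\cup pa(v)$. This is clear for $v$, which has no child in the subgraph. The neighbors of $L_a\in Q$ are its children and their parents.

* If $v\in\Lambda$, the only child of $L_a$ in the subgraph is $v$.
* If $v\in\Gamma$, its other children are $a\in pa(v)$ and possibly some $b\in\Gamma$ with $b<v$. By (4.4) and (4.5), these vertices and their parents in $H^*$ lie in $Q\cup pa(v)$.

The claim shows that, in $H^*$, the set $pa(v)$ separates $v$ from all other vertices of $V$ preceding $v$. These statements imply every separation of $G$ by the semigraphoid axioms (Lauritzen *et al.* (1990)), and separation in $H^*$ obeys those axioms. So every separation of $G$ holds in $H^*$.

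Conversely, take a linear Gaussian structural equation model faithful to $G$ (Spirtes *et al.* (2000)), and let $L_a$ be the error term of $a$. In the equation of each $b\in\Gamma$, repeatedly substitute the equations of the variables in $\Lambda$. By (4.4), this expresses $b$ through $pa(b)\setminus\Lambda$, the variables $L_a$ with $a\in pa(b)\cap\Lambda$, and its own error. The same distribution on $V$ is thus generated by a recursive system on $H^*$ with independent errors, some of them zero. Every separation of $H^*$ within $V$ is therefore a conditional independence. By faithfulness it is a separation of $G$.

Hence $H^*$ is a rival for $V$ in which $X$ is not a cause of $Y$. *Q.E.D.*

**PROOF OF THEOREM 4.** Let $V=\{1,\dots,n\}$, with arrows

$$j-1\to j\quad(j\ge2),\qquad \lfloor j/t\rfloor\to j\quad(j\ge t).$$

Then $K=\{1\}$. Put $X=2$ and $Y=n$. Since $t\ge4$, the vertices $j-2$ and $j$ are never adjacent.

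(i) We show by induction that both arrows into each $j\ge t$ belong to $Max(G)$. If $t$ divides $j$, they form a v-structure. Otherwise $j-1\ge t$, and the identified arrow $j-2\to j-1$ forces $j-1\to j$. In this case $\lfloor j/t\rfloor$ is a parent of $j-1$, so acyclicity forces $\lfloor j/t\rfloor\to j$.

The remaining arrows $1\to2\to\dots\to t-1$ can be reversed together without changing the v-structures. They are therefore the lines of $Max(G)$. Once $1$ is known to be exogenous, they are oriented one after another.

(ii) By (i), Lemma 3 is available. Its part (1) shows that $j\in An_H(j+1)$ for $2\le j<n$ in every rival $H$ for $V$.

(iii) Let $|W|<t$. One of the $t$ blocks $\{t^g,\dots,t^{g+1}-1\}$, $1\le g\le t$, is disjoint from $W$. Call it $I$, and call the vertices before it *early* and those after it *late*. Then $X$ is early, $Y$ is late, and no late vertex has an early parent.

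An early vertex $v$ has the $t$ children $tv,\dots,tv+t-1$. They are early or in $I$, and at least one lies outside $W$. By repetition,

$$\text{every early $v$ has a directed path to $I$ which avoids $W\setminus\{v\}$.} \tag{4.7}$$

Choose $\gamma\in I$, and distinct vertices $\lambda_v\in I\setminus\{\gamma\}$ for the early $v\in W\setminus\{1\}$. This is possible because $|I|>t$. Define a DAG $H$ on $V$ by the following arrows:

* all arrows of $G$ between two early vertices or between two late vertices;
* $\gamma\to j$ for every late $j$ which has a parent in $I$;
* $1\to\gamma$, and $v\leftarrow\lambda_v\to\gamma$ for every early $v\in W\setminus\{1\}$.

The vertex $1$ is exogenous in $H$. All descendants of $X$ in $H$ are early, so $X$ is not a cause of $Y$. Let $u,w\in W$ be distinct and $S\subseteq W\setminus\{u,w\}$. We compare the two moral graphs which decide whether $S$ separates $u$ and $w$.

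*Case 1: all vertices of $\{u,w\}\cup S$ are early.* The moral graph for $H$ is that for $G$ with some vertices $\lambda_v$ added. The neighbors of $\lambda_v$ form the set $pa(v)\cup\{v\}$, which is already complete. So the two graphs give the same answer.

*Case 2: some vertex of $\{u,w\}\cup S$ is late.* Let $j$ be the largest one. The ancestral set in $G$ is $\{1,\dots,j\}$. The ancestral set in $H$ has the same late vertices, and contains $1$, $\gamma$ and all $\lambda_v$. Delete $S$ from both moral graphs.

In the graph for $G$, the block $I$ is connected. By (4.7), all remaining early vertices lie in its component. In the graph for $H$, all early vertices of $W\setminus S$ lie in the component of $\gamma$.

The edges between late vertices are the same in both graphs. All other neighbors of a late vertex lie in $I$ for $G$, and equal $\gamma$ for $H$. A late vertex has such a neighbor in one graph exactly when it has one in the other. Hence $u$ and $w$ are connected in one graph exactly when they are connected in the other.

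Thus $H$ is a rival for $W$. *Q.E.D.*

### 4.3. Example

In the study of academic productivity analyzed by Kuroki *et al.* (2001), ability $X_1$ is exogenous. It is dependent on the quality of the first job $X_5$, but independent of it given the quality of the graduate program $X_3$. By Proposition 2(1), these three variables establish that $X_3$ is a cause of $X_5$. This is the inference of Cooper (1997), and it is the simplest instance of Case 2 of Lemma 1.

For a longer chain, take $K=\emptyset$, exogenous variables $A$ and $B$, and

$$pa(Z_1)=\{A,B\},\qquad pa(Z_2)=\{B,Z_1\},\qquad pa(Z_i)=\{Z_{i-2},Z_{i-1}\}\quad(3\le i\le l).$$

The only v-structure is at $Z_1$, and the orientation rules reach $Z_{l-1}\to Z_l$ after passing along the whole chain. The proof of Theorem 1 shows that the five variables $A,B,Z_{l-2},Z_{l-1},Z_l$ establish its direction, however large $l$ is.

## 5. Conclusion

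With at most $k\ge2$ parents per variable, the direction of an identifiable arrow requires exactly $2k+3$ variables in the worst case. An identifiable absence of causation requires at most $3k+2$. In a diagram determined by the prior knowledge, a causal relation which can be established at all requires $\Theta(\log n/\log\log n)$ variables in the worst case, for fixed $k$.

These results concern exact independencies, and the sets of variables are chosen with knowledge of the diagram. They therefore describe what a study must measure to confirm a conclusion of a proposed diagram. We have not optimized the constant $C_k$, and we do not know whether condition (i) of Theorem 3 can be removed.
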